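\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Exact Stationary Distributions for the Hospital Midnight Count\\
and Its Discrete-Time Diffusion Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the stationary distribution of the midnight count in a hospital with $N$ beds, Poisson daily arrivals and geometric lengths of stay, for every $N$ and every stable load. We also find that of its discrete-time diffusion approximation. One formula covers both: the Pollaczek--Spitzer formula for a random walk, multiplied by a ratio of two explicit series of contour integrals. We deduce a series for the distribution of vacant beds with a relative error bound free of $N$ and the load, and convergent heavy-traffic expansions for the diffusion. Finally, we prove the square-integrability conjecture of Dai and Shi. We show that their Gaussian--exponential formula always understates the congestion of the diffusion and misses an oscillation in its left tail.
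\end{abstract}

\bigskip

Dai and Shi~\cite{DS17} model a hospital as a pool of $N$ beds in which each patient occupying a bed at midnight leaves the next day with probability $\mu$. Their time-of-day performance measures are computed from the stationary distribution of the midnight count. In~\cite{DS15} they approximate this count, centered at $N$, by the discrete-time diffusion
\[
X^*_{k+1}=X^*_k+\mu (X^*_k)^-+\xi_k ,
\]
where the $\xi_k$ are iid normal with negative mean. They offer two substitutes for its stationary density $\pi^*$. One is a projection algorithm adapted from~\cite{DH13}, which rests on an integrability conjecture. The other is a formula $\tilde\pi$ that joins a Gaussian piece to an exponential piece.

Later work on this model has also produced approximations. Feng and Shi~\cite{FS18} prove error bounds that vanish when $\mu\to0$ as $N$ grows, and Braverman, Dai and Fang~\cite{BDF24} derive higher-order approximations. The generating-function method of~\cite{GWB04} is exact, but it calls for $N-1$ complex roots and a linear system of order $N$, and it gives no formula for $\pi^*$. In the many-server limit, explicit stationary distributions are known for exponential service~\cite{HW81}, possibly with an atom at zero~\cite{W05}, and for deterministic service~\cite{JMM04}. For finitely supported lattice service times, the limit is characterized through a Markov chain~\cite{GM08}. The process $X^*$ is also a threshold autoregression, a class solved only in special cases such as that of opposite slopes~\cite{ANZ84}.

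This note solves the geometric case, which links deterministic service ($\mu=1$) to exponential service ($\mu\to0$). The answer is a ratio of rapidly convergent series of multiple integrals; it is not elementary. The proof removes the random walk above zero by a Wiener--Hopf factorization, which leaves an equation with a dilated argument. Equations of this kind arise for reflected autoregressions in~\cite{BMR16}. The determinants that solve it have the form found by Tracy and Widom~\cite{TW08} for the asymmetric exclusion process; see also~\cite{BC14}. Writing a solution as a ratio of determinants is a device from soliton theory~\cite{SW85}.

We prove the formula in Section~\ref{sec:exact}. Section~\ref{sec:high} treats its evaluation at high utilization. Section~\ref{sec:compare} proves the conjecture of~\cite{DS15} and compares $\pi^*$ with $\tilde\pi$.

\section{Exact stationary distribution for the single-pool model}
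\label{sec:exact}

Fix $0<\mu<1$ and let $q=1-\mu$. We treat two Markov chains together and denote both by $\{X_k\}$.

\begin{itemize}
\item In the \emph{finite model}, $X_k\in\{-N,-N+1,\dots\}$ is the midnight count minus $N$, and $X_{k+1}=X_k+A_k-D_k$. Given the past, $A_k$ is Poisson with mean $\Lambda$, and $D_k$ is an independent binomial variable with parameters $N-X_k^-$ and $\mu$. We assume $0<\Lambda<N\mu$. Let $\xi$ have the law of $A_k-D_k$ when all beds are occupied, and put $e_s(x)=(1+s)^x$.

\item In the \emph{continuous model}, $X_{k+1}=X_k^+-qX_k^-+\xi_k$ on $\R$, where the $\xi_k$ are iid copies of $\xi$ and $\E\xi<0$. Put $e_s(x)=e^{sx}$. We assume that, for some $c_0>0$, $\E e^{c_0|\xi|}<\infty$ and $\E e^{s\xi}=O(|s|^{-2})$ uniformly in $|\re s|\le c_0$. The diffusion $X^*$ is the case of normal $\xi$.
\end{itemize}

Write $\theta=\E\xi<0$ and $\varphi(s)=\E e_s(\xi)$. For the finite model and for the diffusion with variance $\sigma^2$, respectively,
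\[
\varphi(s)=e^{\Lambda s}\Bigl(\frac{1+qs}{1+s}\Bigr)^N
\qquad\text{and}\qquad
\varphi(s)=e^{\theta s+\sigma^2s^2/2}.
\]
Let $\D_+=\{s:|e_s(1)|\le1\}$ and $\D_-=\{s:|e_s(1)|\ge1\}$, with common boundary $\U$. Thus $\D_+$ is a disc or the left half-plane. For a finite signed measure $d$, write $\hat d(s)=\int e_s(x)\,d(dx)$ and let $\|d\|$ be its total variation. In both models, the transition kernel $\mathbf P$ satisfies, for $s\in\U$,
\begin{equation}
\mathbf P e_s(x)=
\begin{cases}
\varphi(s)\,e_s(x), & x\ge0,\\
\varphi(s)\,e_{qs}(x), & x\le0.
\end{cases}
\label{eq:step}
\end{equation}

Let $S_n$ be the random walk with step $\xi$ started at zero. Let $M$ be its maximum and $-H$ its first negative value. We use the classical Wiener--Hopf and Spitzer identities (\cite{S56}; \cite[Chapter~XVIII]{F71}). They state that $1-\varphi=\omega_+\omega_-$ on $\U$, where
\begin{equation}
\omega_+(s)=\exp\Bigl(-\sum_{n\ge1}\frac1n\E[e_s(S_n);S_n\ge0]\Bigr),
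\qquad
\omega_-(s)=1-\E e_s(-H),
\label{eq:wh}
\end{equation}
and that
\begin{equation}
\E e_s(M)=\frac{\omega_+(0)}{\omega_+(s)}\quad(s\in\D_+),\qquad
\E H=\frac{|\theta|}{\omega_+(0)},\qquad
\E M=\sum_{n\ge1}\frac{\E S_n^+}{n}<\infty .
\label{eq:spitzer}
\end{equation}
Both $\omega_+$ and $1/\omega_+$ are bounded on $\D_+$. In the interior of $\D_-$, the factor $\omega_-$ is given by the series in \eqref{eq:wh} with $S_n<0$ in place of $S_n\ge0$. It continues into $\D_+$ as $(1-\varphi)/\omega_+$.

We record some elementary bounds. In both models one can arrange that $X_{k+1}\le X_k^++\xi_k$; in the finite model, let the vacant beds toss discharge coins too. In the continuous model, also $X_{k+1}\ge qX_k+\xi_k$. The chains are therefore tight, and being Feller, they have stationary distributions. Let $X$ have any stationary distribution, and put
\[
Q=X^+,\qquad V=X^-,\qquad p=\Prob(V>0).
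\]
Here $Q$ counts the waiting patients and $V$ the vacant beds. The two bounds give the stochastic inequalities
\begin{equation}
Q\le_{\rm st}M
\qquad\text{and, in the continuous model,}\qquad
X\ge_{\rm st}Y:=\sum_{k\ge0}q^k\xi_k .
\label{eq:order}
\end{equation}
Hence $X$ is integrable, and taking means in one step gives $\E V=|\theta|/\mu$. In particular $p>0$. In the continuous model $\E e^{c_0V}<\infty$ by \eqref{eq:order}. Moreover, if $\nu$ is the first time that $S_n<0$, then $\E e^{c_0H}\le\E\sum_{n\le\nu}e^{-c_0(S_n-S_{n-1})}=\varphi(-c_0)\,\E\nu<\infty$.

Next we choose an upward oriented contour $\Gamma$. The function $\omega_-$ has a simple zero at $0$. It has no other zero in $\D_-$, because $\Prob(H=1)>0$ in the finite model and $H$ has a density in the continuous model.
\begin{itemize}
\item In the finite model, $1\le H\le N$. So $\omega_-(s)=s\,\Pi(s)/(1+s)^N$, where $\Pi$ is monic of degree $N-1$ and has all its zeros in $|1+s|<1$. Let $\Gamma=\{-c(1+|y|)+iy:y\in\R\}$, with $c\in(0,1)$ so small that these zeros lie strictly to its left.
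\item In the continuous model, $\omega_-(s)\to1$ as $|s|\to\infty$ in $\re s\ge-c_0$. Let $\Gamma=\{-c+iy:y\in\R\}$, with $c\in(0,c_0)$ so small that $0$ is the only zero in $\re s\ge-c$.
\end{itemize}
In either case $q\Gamma=\Gamma+\mu c$ lies to the right of $\Gamma$, at a positive distance. Define
\[
\kappa(t)=\varphi(t)\,\frac{\omega_-(qt)}{\omega_-(t)} .
\]
This function is integrable on $\Gamma$, and $\kappa(0)=q$. In the finite model it equals $qe^{\Lambda t}\Pi(qt)/\Pi(t)$. For $s\notin\Gamma$, let
\begin{equation}
\tau(s)=1+\sum_{n\ge1}\frac{q^{n(n-1)/2}}{n!\,\mu^n}
\int_{\Gamma^n}\prod_{j\ne k}\frac{t_j-t_k}{t_j-qt_k}\;
\prod_{j=1}^n\frac{s-qt_j}{s-t_j}\,\frac{\kappa(t_j)\,dt_j}{2\pi i\,t_j}.
\label{eq:tau}
\end{equation}
Let $\tau(\infty)$ be the same series without the factors that contain $s$.

\begin{theorem}\label{thm:main}
In the finite model and in the continuous model, the series \eqref{eq:tau} converges absolutely, its $n$th term being $O(C^nn^{-n/2})$ for some $C$ depending on $s$ and the model. Both $\tau(0)$ and $\tau(\infty)$ are nonzero. The stationary distribution is unique and is given by
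\begin{align}
\E e_s(Q)&=\E e_s(M)\cdot\frac{\tau(s)}{\mu\,\tau(0)}
&&\text{for $s\in\D_+$ to the left of $\Gamma$},\label{eq:Q}\\
1-\E e_s(-V)&=\omega_+(0)\,\omega_-(s)\cdot\frac{\tau(s)}{\mu\,\tau(0)}
&&\text{for $s$ to the right of $\Gamma$}.\label{eq:V}
\end{align}
The probability of a vacant bed and the mean queue length are
\begin{align}
p&=\exp\Bigl(-\sum_{n\ge1}\frac{\Prob(S_n\ge0)}{n}\Bigr)\cdot\frac{\tau(\infty)}{\mu\,\tau(0)},\label{eq:p}\\
\E Q&=\sum_{n\ge1}\frac{\E S_n^+}{n}+(1+q)\frac{\tau'(0)}{\tau(0)}-\frac{\kappa'(0)}{\mu}.\label{eq:mean}
\end{align}
\end{theorem}

At $\mu=1$ we have $\kappa=0$ and $\tau=1$, and these become the Pollaczek--Spitzer formulas for deterministic service.

The theorem also gives the count at any hour. Suppose that by hour $t$ the mean number of arrivals is $\Lambda_t$, and that each midnight occupant is still present with probability $q_t$. Then the centered count at that hour has transform
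\[
e^{\Lambda_ts}\Bigl(\frac{1+q_ts}{1+s}\Bigr)^N\bigl[\E e_s(Q)+\E e_{q_ts}(-V)-1\bigr].
\]

The proof has three steps. Section~\ref{sec:split} shows that a Cauchy integral over $\Gamma$ acts on measures without increasing their norm. Section~\ref{sec:bar} turns stationarity into an equation for this integral, and Section~\ref{sec:solve} solves the equation.

\subsection{Splitting at zero}
\label{sec:split}

Call a finite signed measure $d$ on the nonpositive states \emph{admissible} if it has total mass zero and $e^{a|x|}$ is $|d|$-integrable for every $a<c$. For such $d$, the function $h_d=\hat d/\omega_-$ is analytic to the right of $\Gamma$ and near $\D_-$. It is bounded on $q\Gamma$ and on $\D_-$. Put
\[
\mathcal C d(s)=\frac1{2\pi i}\int_\Gamma\frac{\kappa(t)\,h_d(qt)}{s-t}\,dt,\qquad s\notin\Gamma .
\]

\begin{lemma}\label{lem:split}
For each admissible $d$, there are an admissible $d_-$ with no mass at zero and a finite signed measure $d_+$ on the nonnegative states such that:
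\begin{itemize}
\item[(a)] $\mathcal Cd=h_{d_-}$ to the right of $\Gamma$, and $\mathcal Cd=-\omega_+\hat d_+$ in $\D_+$ to the left of $\Gamma$;
\item[(b)] $\hat d_-(s)+(1-\varphi(s))\,\hat d_+(s)=\varphi(s)\,\hat d(qs)$ for $s\in\U$;
\item[(c)] $\|d_-\|\le\|d\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f(t)=\kappa(t)h_d(qt)=\varphi(t)\hat d(qt)/\omega_-(t)$. We split $f=f_-+f_+$ on $\U$ so that $\mathcal Cd$ equals $f_-$ to the right of $\Gamma$ and $-f_+$ to the left.

In the continuous model, $f$ is analytic and $O(|t|^{-2})$ in the strip $|\re t|\le c$. Hence
\[
\beta(x)=\frac1{2\pi i}\int f(t)e^{-tx}dt
\]
is the same for every vertical line in the strip, and $\beta(x)=O(e^{-c|x|})$. Let $f_-$ and $f_+$ be the transforms of the restrictions of $\beta$ to $(-\infty,0)$ and $[0,\infty)$. Fourier inversion gives $f=f_-+f_+$ on $\U$. Fubini's theorem, with $\beta$ computed on $\Gamma$, gives the two values of $\mathcal Cd$. Since $\E e^{c_0H}<\infty$ and $\omega_-(0)=0$, the product $\omega_-f_-$ is the transform of an admissible measure with a density.

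In the finite model, $d$ is admissible exactly when $\hat d(s)=s\,\ell(s)/(1+s)^N$ for a polynomial $\ell$ of degree at most $N-1$. Then $h_d=\ell/\Pi$ and
\[
f(t)=qe^{\Lambda t}\,\ell(qt)/\Pi(t).
\]
Let $f_-$ be the sum of the principal parts of $f$, so that $f_+=f-f_-$ is entire. Since $f$ decays exponentially to the left of $\Gamma$, we may close the contour there, and the residue theorem gives the two values of $\mathcal Cd$. The polynomial $\Pi f_-$ has degree at most $N-2$. So $\omega_-f_-$ is the transform of an admissible measure with no mass at zero. The Taylor series of $f_+$ in powers of $1+s$ makes it the transform of a finite measure on the nonnegative integers.

In both models, define $d_\pm$ by $\hat d_-=\omega_-f_-$ and $\hat d_+=f_+/\omega_+$. The measure $d_+$ is finite by \eqref{eq:spitzer}, and (a) holds. Part (b) follows from $\hat d_-+\omega_+\omega_-\hat d_+=\omega_-f$. By \eqref{eq:step}, part (b) says that $d_-+d_+=(d+d_+)\mathbf P$. As $d_-$ and $d_+$ are mutually singular,
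\[
\|d_-\|+\|d_+\|\le\|d\|+\|d_+\|,
\]
which is (c).
\end{proof}

\subsection{An integral form of the basic adjoint relationship}
\label{sec:bar}

Write
\[
w(s)=\E e_s(Q),\qquad v(s)=1-\E e_s(-V),\qquad h=v/\omega_- .
\]
Then $v=\hat d$ and $h=h_d$, where $d$ is the unit mass at zero minus the law of $-V$. This measure is admissible. By \eqref{eq:spitzer},
\begin{equation}
h(0)=\frac{\E V}{\E H}=\frac{\omega_+(0)}{\mu}.
\label{eq:h0}
\end{equation}

\begin{lemma}\label{lem:eq}
We have
\begin{equation}
p+\frac1{2\pi i}\int_\Gamma\frac{\kappa(t)\,h(qt)}{s-t}\,dt=
\begin{cases}
h(s), & s\text{ to the right of }\Gamma,\\
\omega_+(s)\,w(s), & s\in\D_+\text{ to the left of }\Gamma.
\end{cases}
\label{eq:integral}
\end{equation}
\end{lemma}

\begin{proof}
Since $QV=0$, we have $\E e_s(X)=w(s)-v(s)$. Stationarity and \eqref{eq:step} give
\begin{equation}
w(s)-v(s)=\varphi(s)\,[\,w(s)-v(qs)\,],\qquad s\in\U .
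\label{eq:bar}
\end{equation}
Combining this with Lemma~\ref{lem:split}(b) gives $(1-\varphi)(w+\hat d_+)=v-\hat d_-$. After division by $\omega_-$,
\[
\omega_+\,(w+\hat d_+)=h-h_{d_-}\qquad\text{on }\U .
\]
The left side is bounded and continuous on $\D_+$ and analytic inside. The right side has the same properties on $\D_-$. Together they form a bounded entire function, which is constant. As $s\to+\infty$ we have $h(s)\to p$ and $h_{d_-}(s)\to0$, so the constant is $p$. Lemma~\ref{lem:split}(a) now gives \eqref{eq:integral}.
\end{proof}

\subsection{Solving the integral equation}
\label{sec:solve}

We use three facts from Fredholm's theory of bounded kernels on a space with a finite measure. The determinant series converges by Hadamard's inequality. Determinants are multiplicative. The determinant $\det(I-K)$ vanishes only if $f=Kf$ has a nonzero bounded solution.

Equip $\Gamma$ with the finite complex measure $\kappa(t)\,dt/2\pi i$. Let $K$ and $K_s$ be the operators with the bounded kernels
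\[
K(u,t)=\frac1{qu-t},\qquad
K_s(u,t)=\frac1{qu-t}-\frac1{s-t}=\frac{s-qu}{(qu-t)(s-t)} .
\]
Cauchy's determinant formula gives
\[
(-1)^n\det\Bigl[\frac1{qt_j-t_k}\Bigr]_{j,k=1}^n
=\frac{q^{n(n-1)/2}}{\mu^n\,t_1\cdots t_n}\prod_{j\ne k}\frac{t_j-t_k}{t_j-qt_k}.
\]
So \eqref{eq:tau} is, term by term, the series for $\det(I-K_s)$. Hadamard's inequality gives the bound on its terms. With $\Delta(\zeta)=\det(I-\zeta K)$, we also have
\[
\tau(\infty)=\Delta(1),\qquad\tau(0)=\Delta(q).
\]

\begin{lemma}\label{lem:nonzero}
$\Delta(\zeta)\ne0$ for $|\zeta|<1$.
\end{lemma}

\begin{proof}
Suppose that $f=\zeta Kf$ with $f$ bounded. To the right of $\Gamma$, define
\begin{equation}
g(s)=\frac{\zeta}{2\pi i}\int_\Gamma\frac{\kappa(t)f(t)}{s-t}\,dt ,
\label{eq:g}
\end{equation}
so that $f(t)=g(qt)$ on $\Gamma$. It suffices to show that $g=h_d$ for some admissible $d$. Indeed, \eqref{eq:g} and Lemma~\ref{lem:split}(a) then give $d=\zeta d_-$. Part (c) forces $d=0$, and hence $f=0$.

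In the continuous model, $\zeta\kappa(t)g(qt)$ is analytic and $O(|t|^{-2})$ in $|\re t|\le c$. The construction in the proof of Lemma~\ref{lem:split} applies to it and shows that $\omega_-g$ is the transform of an admissible measure.

In the finite model, we must show that $\ell=\Pi g$ is a polynomial of degree at most $N-1$. Let $g_L$ be the integral \eqref{eq:g} to the left of $\Gamma$. For small $\delta>0$, the function $\kappa(t)g(qt)$ is analytic and decays exponentially between $\Gamma-\delta$ and $\Gamma+\delta$. By moving the contour to these two curves, we see that $g$ and $g_L$ are bounded on their own sides of $\Gamma$ and extend across it. Near $\Gamma$, Cauchy's formula gives $g(s)-g_L(s)=\zeta\kappa(s)g(qs)$, that is,
\begin{equation}
\ell(s)=\Pi(s)\,g_L(s)+\zeta q\,e^{\Lambda s}\,\ell(qs).
\label{eq:continue}
\end{equation}
This relation continues $\ell$ to the right of $q^{-1}\Gamma$, then to the right of $q^{-2}\Gamma$, and so on. Thus $\ell$ is entire.

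On and to the right of $\Gamma$, we have $|\ell(s)|\le C(1+|s|)^{N-1}$. To the left, \eqref{eq:continue} gives
\[
|\ell(s)|\le C(1+|s|)^{N-1}+q\,|\ell(qs)|.
\]
Iterating until $q^ks$ crosses $\Gamma$ yields $|\ell(s)|\le C\mu^{-1}(1+|s|)^{N-1}$ everywhere. Liouville's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f(t)=h(qt)$ on $\Gamma$. By Lemma~\ref{lem:eq}, $(I-K)f$ is the constant function $p$. Let $\lambda_s$ be the functional that integrates against $1/(s-t)$ in our measure on $\Gamma$. Then
\[
I-K_s=I-K+1\otimes\lambda_s=(I-K)\,(I+p^{-1}f\otimes\lambda_s).
\]
Taking determinants gives
\begin{equation}
p\,\tau(s)=\tau(\infty)\,[\,p+\lambda_s(f)\,],
\label{eq:ratio}
\end{equation}
and the bracket is the left side of \eqref{eq:integral}.

At $s=0$, this reads $p\,\tau(0)=\tau(\infty)\,\omega_+(0)/\mu$ by \eqref{eq:h0}. Lemma~\ref{lem:nonzero} gives $\tau(0)\neq0$. Hence $\tau(\infty)\ne0$, and \eqref{eq:p} holds. The bracket in \eqref{eq:ratio} therefore equals $\omega_+(0)\tau(s)/(\mu\tau(0))$, which proves \eqref{eq:Q} and \eqref{eq:V}. These transforms determine the law of $X$, so that law is unique.

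Finally, \eqref{eq:bar} can be written as $\omega_+(s)w(s)=h(s)-\kappa(s)h(qs)$. Its logarithmic derivative at $0$ is
\[
\E Q-\E M=\frac{(1-q^2)h'(0)-\kappa'(0)h(0)}{\mu\,h(0)} .
\]
Since $h'(0)/h(0)=\tau'(0)/\tau(0)$, this is \eqref{eq:mean}.
\end{proof}

\section{Computing the stationary distribution at high utilization}
\label{sec:high}

The approximations of~\cite{DS15} were designed for large $N$ and utilization near one, where direct computation is slow. We give two results for this range.

\subsection{A series with an error bound free of size and load}

Let $F(x)=\Prob(X\le x)$ on the negative states. We identify a function with a measure by using counting or Lebesgue measure, so that $\|F\|=\E V$. To the right of $\Gamma$, define
\[
\mathcal Jg(s)=\frac1{2\pi i}\int_\Gamma\frac{s\,\kappa(t)\,g(qt)}{t\,(s-t)}\,dt .
\]

\begin{proposition}\label{prop:uniform}
In both models and for each $n\ge0$, there is a function $F_n$ on the negative states with
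\[
\hat F_n(s)=\frac{\omega_+(0)\,\omega_-(s)}{\mu s}\sum_{k=0}^n(\mathcal J^k1)(s),
\]
and it satisfies $\|F-F_n\|\le2(1-\mu)^n\|F\|$.
\end{proposition}

For the mean stay of 5.3 days used in~\cite{DS15}, taking $n=37$ makes the relative error less than $10^{-3}$, whatever the number of beds and the stable load. The bound weakens as $\mu\to0$.

\begin{proof}
Subtracting \eqref{eq:integral} at $0$ from \eqref{eq:integral} at $s$ gives $h=h(0)+\mathcal Jh$. Hence
\begin{equation}
h=h(0)\sum_{k=0}^n\mathcal J^k1+\mathcal J^n\bigl(h-h(0)\bigr).
\label{eq:iterate}
\end{equation}
Let $F_H(x)=\Prob(-H\le x)$ on the negative states. In both models $v(s)=s\hat F(s)$ and $\omega_-(s)=s\hat F_H(s)$. So $h(s)-h(0)=s\,h_{d_0}(s)$, where $d_0=F-h(0)F_H$. By \eqref{eq:h0}, $d_0$ is admissible and $\|d_0\|\le2\E V$.

By Lemma~\ref{lem:split}(a), $\mathcal J$ sends $s\,h_d(s)$ to $q\,s\,h_{d_-}(s)$. The last term of \eqref{eq:iterate} is therefore $q^ns\,h_{d_n}(s)$, where $\|d_n\|\le\|d_0\|$ by part (c). Multiply \eqref{eq:iterate} by $\omega_-(s)/s$ and take $F_n=F-q^nd_n$.
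\end{proof}

\subsection{Convergent heavy-traffic expansions}

For the Gaussian random walk, Chang and Peres~\cite{CP97} obtained convergent expansions in the drift; see~\cite{JL07,BG06} for further results on random walks. Theorem~\ref{thm:main} extends this convergence to the diffusion $X^*$. By scaling, take $\xi$ normal with mean $-b$ and variance one.

\begin{theorem}\label{thm:heavy}
For this diffusion and each fixed $\mu\in(0,1)$, the functions $p/b$ and $\E Q-1/(2b)$ extend analytically to a complex neighborhood of $b=0$. So do $\tau(0)$ and $\tau(\infty)$, and
\[
\lim_{b\downarrow0}\frac pb=\frac{\sqrt2}{\mu}\cdot\frac{\tau(\infty)}{\tau(0)}\Big|_{b=0}.
\]
\end{theorem}

\begin{proof}
For complex $|b|\le1/10$ and $|\re t|\le1/2$, put $u=t(2b-t)$ and
\[
R_b(t)=\frac{1-e^{-u/2}}{u}\,(1+t)(1+2b-t)=\frac{1-e^{-u/2}}{u}\,(1+2b+u).
\]
In this region $\re u=0$ implies $|u|<1$, so $R_b$ has no zeros. Also $R_b(t)=1+O(|t|^{-2})$ uniformly, and $R_0$ is positive on the imaginary axis. Thus there is a branch of $\log R_b(t)$, analytic in $(b,t)$, that vanishes at both ends of the strip. Define
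\[
L_-(s)=\frac1{2\pi i}\int_{\re t=-1/2}\frac{\log R_b(t)}{s-t}\,dt,\qquad
L_+(s)=\frac1{2\pi i}\int_{\re t=1/2}\frac{\log R_b(t)}{t-s}\,dt,
\]
for $\re s>-1/2$ and $\re s<1/2$, respectively. Then $L_-+L_+=\log R_b$ inside the strip.

For real $b>0$, we claim that
\begin{equation}
\omega_-(s)=\frac{s}{1+s}\,e^{L_-(s)},\qquad
\omega_+(s)=\frac{2b-s}{1+2b-s}\,e^{L_+(s)} .
\label{eq:factors}
\end{equation}
Denote the right sides by $\tilde\omega_-$ and $\tilde\omega_+$. Their product is $1-\varphi$, so $\omega_-/\tilde\omega_-=\tilde\omega_+/\omega_+$ on $\U$. These ratios form a bounded entire function that tends to one as $s\to+\infty$, which proves the claim.

We may therefore take $c=1/4$. By \eqref{eq:factors}, $\kappa$ is analytic in $b$, with a uniform Gaussian bound on $\Gamma$. Hence $\Delta(\zeta)$ is analytic in $(b,\zeta)$, and $\tau(s)$ is analytic in $(b,s)$ near $s=0$. Lemma~\ref{lem:nonzero}, Hurwitz's theorem and $\Delta(0)=1$ show that $\tau(0)=\Delta(q)$ is also nonzero at $b=0$. From \eqref{eq:factors},
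\[
\frac{\omega_+(0)}{b}=\frac{2e^{L_+(0)}}{1+2b},\qquad
\E M=\frac1{2b}-\frac1{1+2b}-L_+'(0).
\]
Analyticity now follows from \eqref{eq:p} and \eqref{eq:mean}. Since $R_0$ is even, $e^{2L_+(0)}=R_0(0)=1/2$ at $b=0$, with $L_+(0)$ real. This gives the limit.
\end{proof}

\section{Comparison with the approximate formula}
\label{sec:compare}

Let $\xi$ be normal with mean $\theta<0$, variance $\sigma^2$ and density $\phi$. Put $\gamma=-2\theta/\sigma^2$ and $T(x)=x^+-qx^-$. The variable $Y$ in \eqref{eq:order} is normal with mean $\theta/\mu$ and variance $\sigma^2/(1-q^2)$. Let $g_Y$ be its density, and write $G(s)=\E e^{sY}$ and $\Psi(s)=\E e^{sX}$.

The approximate density of~\cite{DS15} is continuous, proportional to $g_Y$ on $(-\infty,0]$ and proportional to $e^{-\gamma x}$ on $[0,\infty)$. Equivalently,
\begin{equation}
\tilde\pi(x)\propto\exp\Bigl(\frac{(T(x)+\theta)^2-(x-\theta)^2}{2\sigma^2}\Bigr).
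\label{eq:tilde}
\end{equation}
Dai and Shi conjecture that $\pi^*/\tilde\pi\in L^2(\R,\tilde\pi)$, and their projection algorithm assumes this. They also leave open whether $\tilde\pi$ satisfies the stationary equation away from zero. The next theorem answers both questions.

\begin{theorem}\label{thm:tails}
For the diffusion with $0<\mu<1$, $\theta<0$ and $\sigma>0$, the following hold.
\begin{itemize}
\item[(a)] $\pi^*(x)\,e^{\gamma x}\to[v(\gamma)-v(q\gamma)]/|\theta|>0$ as $x\to+\infty$, with $v$ given by \eqref{eq:V}.
\item[(b)] The ratio $\pi^*/\tilde\pi$ is bounded. In particular, it belongs to $L^2(\R,\tilde\pi)$.
\item[(c)] For $s<0$, the limit $\chi(s)=\lim_n\Psi(q^{-n}s)/G(q^{-n}s)$ exists, satisfies $\chi(qs)=\chi(s)$, and is not constant. Consequently $\pi^*(x)/\tilde\pi(x)$ has no limit as $x\to-\infty$.
\item[(d)] $\int_y^\infty\pi^*(x)\,dx>\int_y^\infty\tilde\pi(x)\,dx$ for every $y\in\R$.
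\end{itemize}
\end{theorem}

\subsection{Boundedness of the ratio function}

By \eqref{eq:bar},
\[
\Psi(s)=\frac{\varphi(s)\,[v(s)-v(qs)]}{1-\varphi(s)} .
\]
For $0\le\re s\le\gamma$ we have $|\varphi(s)|\le e^{-\sigma^2(\im s)^2/2}$, so the only zeros of $1-\varphi$ there are $0$ and $\gamma$. Since $\varphi$ has Gaussian decay in vertical strips, the same is true for $0\le\re s\le\gamma+\delta$ with some $\delta>0$. The singularity at $0$ is removable, and $\varphi'(\gamma)=|\theta|$. Moving the inversion integral to $\re s=\gamma+\delta$ gives
\[
\pi^*(x)=\frac{v(\gamma)-v(q\gamma)}{|\theta|}\,e^{-\gamma x}+O\bigl(e^{-(\gamma+\delta)x}\bigr).
\]
As $v$ is strictly increasing, this proves (a).

For the left tail, let $\bar\phi(u)=\phi(\min(u,\theta))$, a nondecreasing majorant of $\phi$. We have $T(X)\ge_{\rm st}qY$ by \eqref{eq:order}, and $g_Y(x)=\E\phi(x-qY)$. Therefore
\[
\pi^*(x)=\E\phi(x-T(X))\le\E\bar\phi(x-qY)\le g_Y(x)+\phi(\theta)\,\Prob(qY<x-\theta).
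\]
The last term is $o(g_Y(x))$ as $x\to-\infty$, because $qY$ has a smaller variance than $Y$. So the continuous function $\pi^*/\tilde\pi$ is bounded at both ends of the line, which proves (b).

\subsection{Oscillation in the left tail}

Equation \eqref{eq:bar} holds throughout $\re s\le0$ and gives $\Psi(s)=\varphi(s)[\Psi(qs)+w(s)-w(qs)]$. Since $G(s)=\varphi(s)G(qs)$,
\begin{equation}
\frac{\Psi(s/q)}{G(s/q)}-\frac{\Psi(s)}{G(s)}=\frac{w(s/q)-w(s)}{G(s)} .
\label{eq:telescope}
\end{equation}
Here $|w|\le1$. For $s<0$, these differences are summable along $s,s/q,s/q^2,\dots$. Hence $\chi(s)$ exists, and $\chi(qs)=\chi(s)$.

Suppose that $\chi$ is a constant $a$, and put $B=\Psi-aG$. Summing \eqref{eq:telescope} gives, for $s<0$,
\begin{equation}
B(s)=\sum_{k\ge0}\frac{G(s)}{G(q^{-k}s)}\,\bigl[w(q^{-k}s)-w(q^{-k-1}s)\bigr].
\label{eq:B}
\end{equation}
In the sector $|\arg(-s)|\le\pi/4$ we have $\re s^2\ge0$, and so
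\[
\Bigl|\frac{G(s)}{G(q^{-k}s)}\Bigr|\le\exp\bigl(-(q^{-k}-1)\,|\theta|\,|\re s|/\mu\bigr).
\]
Thus \eqref{eq:B} extends to the nonzero points of this sector, and $B$ is bounded there. It is also bounded on the imaginary axis. By \eqref{eq:order}, $|B(s)|\le Ce^{C|s|^2}$ in the left half-plane. The two remaining sectors have opening $\pi/4$, so the Phragm\'en--Lindel\"of principle shows that $B$ is bounded in the whole left half-plane.

Now consider the entire function
\[
s\mapsto\int_{-\infty}^0e^{sx}\,[\pi^*(x)-ag_Y(x)]\,dx .
\]
It is bounded for $\re s\ge0$. For $\re s\le0$ it differs from $B$ by a bounded function. It is therefore constant, and letting $s\to+\infty$ shows that it is zero. Hence $\pi^*=ag_Y$ on $(-\infty,0)$. Both sides are Gaussian convolutions, so they are real analytic and agree on $\R$. This contradicts (a), and so $\chi$ is not constant.

If $\pi^*(x)/g_Y(x)$ had a limit $a$ as $x\to-\infty$, then $a$ would be finite by (b). For each $\varepsilon>0$ there would then be $L>0$ with
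\[
|\Psi(s)-aG(s)|\le\varepsilon G(s)+(1+a)e^{L|s|},\qquad s<0 .
\]
This would give $\chi\equiv a$, which we have excluded. The proof of (c) is complete.

\subsection{Direction of the error}

Let $J(x,x')=\tilde\pi(x)\phi(x'-T(x))$. By \eqref{eq:tilde}, $J(x,x')$ is a symmetric function of $(x,x')$ times $e^{x'T(x)/\sigma^2}$. Hence $J(x,x')=J(x',x)$ when $x$ and $x'$ have the same sign, while
\[
\frac{J(x,x')}{J(x',x)}=e^{-\mu xx'/\sigma^2}>1\qquad\text{for }x<0<x'.
\]
It follows that, for every $y$,
\[
(\tilde\pi\mathbf P)(y,\infty)-\tilde\pi(y,\infty)=\iint_{x\le y<x'}\bigl[J(x,x')-J(x',x)\bigr]\,dx\,dx'>0 .
\]
Since $T$ is increasing, $\mathbf P$ preserves stochastic order. The laws $\tilde\pi\mathbf P^n$ are therefore stochastically increasing. They are also tight, so they converge to a stationary law, which is $\pi^*$ by Theorem~\ref{thm:main}. Thus $\pi^*\ge_{\rm st}\tilde\pi\mathbf P$, which proves (d) and completes the proof of Theorem~\ref{thm:tails}. \qed

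\begin{thebibliography}{99}

\bibitem{ANZ84} J.~And\v{e}l, I.~Netuka and K.~Zv\'ara. On threshold autoregressive processes. \emph{Kybernetika} 20 (1984), 89--106.

\bibitem{BG06} J.~Blanchet and P.~Glynn. Complete corrected diffusion approximations for the maximum of a random walk. \emph{Ann. Appl. Probab.} 16 (2006), 951--983.

\bibitem{BC14} A.~Borodin and I.~Corwin. Macdonald processes. \emph{Probab. Theory Related Fields} 158 (2014), 225--400.

\bibitem{BMR16} O.~Boxma, M.~Mandjes and J.~Reed. On a class of reflected AR(1) processes. \emph{J. Appl. Probab.} 53 (2016), 818--832.

\bibitem{BDF24} A.~Braverman, J.~G. Dai and X.~Fang. High-order steady-state diffusion approximations. \emph{Oper. Res.} 72 (2024), 604--616.

\bibitem{CP97} J.~T. Chang and Y.~Peres. Ladder heights, Gaussian random walks and the Riemann zeta function. \emph{Ann. Probab.} 25 (1997), 787--802.

\bibitem{DH13} J.~G. Dai and S.~He. Many-server queues with customer abandonment: numerical analysis of their diffusion model. \emph{Stoch. Syst.} 3 (2013), 96--146.

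\bibitem{DS15} J.~G. Dai and P.~Shi. Technical note for discrete-time diffusion approximations motivated from hospital inpatient flow management. arXiv:1508.05148, 2015.

\bibitem{DS17} J.~G. Dai and P.~Shi. A two-time-scale approach to time-varying queues in hospital inpatient flow management. \emph{Oper. Res.} 65 (2017), 514--536.

\bibitem{F71} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, second edition. Wiley, 1971.

\bibitem{FS18} J.~Feng and P.~Shi. Steady-state diffusion approximations for discrete-time queue in hospital inpatient flow management. \emph{Naval Res. Logist.} 65 (2018), 26--65.

\bibitem{GM08} D.~Gamarnik and P.~Mom\v{c}ilovi\'c. Steady-state analysis of a multiserver queue in the Halfin--Whitt regime. \emph{Adv. Appl. Probab.} 40 (2008), 548--577.

\bibitem{GWB04} P.~Gao, S.~Wittevrongel and H.~Bruneel. Discrete-time multiserver queues with geometric service times. \emph{Comput. Oper. Res.} 31 (2004), 81--99.

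\bibitem{HW81} S.~Halfin and W.~Whitt. Heavy-traffic limits for queues with many exponential servers. \emph{Oper. Res.} 29 (1981), 567--588.

\bibitem{JL07} A.~J.~E.~M. Janssen and J.~S.~H. van Leeuwaarden. On Lerch's transcendent and the Gaussian random walk. \emph{Ann. Appl. Probab.} 17 (2007), 421--439.

\bibitem{JMM04} P.~Jelenkovi\'c, A.~Mandelbaum and P.~Mom\v{c}ilovi\'c. Heavy traffic limits for queues with many deterministic servers. \emph{Queueing Syst.} 47 (2004), 53--69.

\bibitem{SW85} G.~Segal and G.~Wilson. Loop groups and equations of KdV type. \emph{Publ. Math. IH\'ES} 61 (1985), 5--65.

\bibitem{S56} F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82 (1956), 323--339.

\bibitem{TW08} C.~A. Tracy and H.~Widom. A Fredholm determinant representation in ASEP. \emph{J. Stat. Phys.} 132 (2008), 291--300.

\bibitem{W05} W.~Whitt. Heavy-traffic limits for the $G/H_2^*/n/m$ queue. \emph{Math. Oper. Res.} 30 (2005), 1--27.

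\end{thebibliography}

\end{document}
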